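# Identifying Noisy Partial Labelers That Are Barely Better Than Chance

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial labelers vote for sets of classes, and weak supervision relies on estimating their accuracies without ground truth. The existing guarantee for this model holds only for generic accuracies and only up to label swapping. We show that its exceptions are real, even when every labeler is better than chance. We then prove that a small amount of redundancy removes all of them. With $k$ classes, suppose that every pair of classes is distinguished by $(\log k)^{O(\log\log k)}$ better-than-chance labelers. Then every parameter value is identifiable, however small and uneven the labelers' advantages are, and there is no label swapping. Earlier uniqueness criteria give the bound $2k-1$. We also show that order $\log k$ is necessary, and that it is sufficient for attribute detectors whose advantages are comparable across classes. The main ingredient is a new interpolation theorem: real points in distinct orthants of $\mathbb R^N$ can be interpolated by polynomials of degree $N^{O(\log N)}$.

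## 1 INTRODUCTION

Programmatic weak supervision builds training sets from the votes of heuristics whose accuracies are unknown (Ratner et al., 2016). Yu, Ding and Bach (2022) extended it to *partial labeling functions* (PLFs), which vote for sets of classes. A stripe detector, for example, votes for all striped animals or for all the others. Such labelers are economical, since about $\log_2 k$ attributes can tell $k$ classes apart.

The approach is justified only if the distribution of the votes determines the accuracies. Yu et al. proved that, under a condition on the label sets, it does so outside a set of measure zero and up to a permutation of the classes. They observed that labelers usually beat random guessing, which resolves the permutation in practice. The exceptional set remains, and it is described in terms of the unknown accuracies. It can contain ordinary systems. In Section 3.2 we take their example with four animals, use three better-than-chance copies of each detector, and find that the model is not identifiable.

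A user knows which label sets each PLF can output, and may be willing to assume that the PLFs beat chance. We ask when these two facts alone guarantee identifiability. The natural measure of redundancy is the *distance* $d$, the minimum over pairs of classes of the number of PLFs that distinguish the pair. There are two known routes to a guarantee. Concentration of the votes requires $d$ of order $\gamma^{-2}\log k$ when the advantage over chance is $\gamma$, which is unbounded as the labelers weaken. Algebraic criteria work for all $\gamma$ but require $d\ge 2k-1$, which gives up the economy of attributes.

We show that neither cost is necessary. First, distance $(\log k)^{O(\log\log k)}$ guarantees identifiability for all better-than-chance accuracies, with arbitrary label sets and abstention (Theorem 1). Second, we prove the interpolation theorem behind this result (Theorem 2). Third, for attribute detectors whose advantages vary by a bounded factor across classes, the required distance is $\Theta(\log k)$ (Theorems 3 and 4). As a consequence, we obtain a deterministic uniqueness condition for general mixtures of $k$ Bernoulli products that can be met with $k^{o(1)}$ variables.

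## 2 RELATED WORK

The label model of Yu et al. (2022) descends from that of Dawid and Skene (1979) and is a mixture of product distributions. Their proof follows Allman et al. (2009): it merges the observed variables into three groups and applies the theorem of Kruskal (1977). We use the same outer step. A generic result needs the grouped matrices to have full rank at one parameter value. We need full rank at all better-than-chance values.

Deterministic conditions for mixtures of products use linearly many variables. Tahmasebi et al. (2018) showed that $2k-1$ variables suffice if each has a different law in every component, and Gordon et al. (2024) gave near-optimal sample bounds in that setting. The rank condition of Gordon and Schulman (2022) needs at least $k-1$ variables. The generalization of Kruskal's theorem by Lovitz and Petrov (2023, Theorem 2) implies that $d\ge 2k-1$ suffices in our setting, and this is the best earlier bound we know. These criteria use only which conditional laws are equal or linearly dependent. Binomial mixtures show that $2k-1$ cannot be improved with that information (Teicher, 1961). We use the *signs* of the deviations from chance.

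Fewer variables are known to suffice under stronger assumptions. Restricted latent class models (Xu, 2017; Gu and Xu, 2020) require many classes to share exactly the same response probability. Clustering guarantees (Najafi et al., 2020) require quantitative separation. The view of binary labelers as a code is due to Dietterich and Bakiri (1995).

The closest geometric work is that of Walsh (2020), who bounds the number of cells that a real variety meets, building on Chardin and Philippon (1999). His constants depend on the ambient dimension, and in our problem that dependence is the whole question. The individual tools we borrow are credited in the appendices.

## 3 STRICT IDENTIFIABILITY FOR PLFs

We define the distance of a collection of PLFs (Section 3.1), state the main theorem (Section 3.2), and describe the geometry behind it (Section 3.3).

### 3.1 Partial Labeling Functions

Let $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$. A PLF $G_i$ either abstains or outputs a member of a family $T_i$ of nonempty proper subsets of $\mathcal Y$. Let $a_{ij}$ be the number of sets in $T_i$ that contain class $j$. As in Yu et al. (2022), we require $0<a_{ij}<|T_i|$. An *attribute detector* is a PLF with $T_i=\{A_i,\mathcal Y\setminus A_i\}$.

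We say that $G_i$ *distinguishes* two classes if some $t\in T_i$ contains exactly one of them. The *distance* of a set of PLFs is the minimum, over pairs of classes, of the number of its members that distinguish the pair. A set of distance at least one is *separating*. Distance depends only on the families $T_i$, so it can be computed before seeing any data.

### 3.2 Label Model

**Joint Distribution** The label $Y$ has distribution $\pi$, and $G_1,\dots,G_n$ are independent given $Y$. PLF $i$ votes with probability $\beta_i$. On class $j$, its vote contains $j$ with probability $\alpha_{ij}$. Correct votes are uniform over the sets containing $j$, and incorrect votes are uniform over the rest. We write $\Theta=(\pi,\alpha,\beta)$, and $P_\Theta(G)$ for the distribution of the outputs.

Define the *margin*
$$\kappa_{ij}=\beta_i\left(\frac{\alpha_{ij}}{a_{ij}}-\frac{1-\alpha_{ij}}{|T_i|-a_{ij}}\right).$$
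Then for every $t\in T_i$,
$$P(G_i=t\mid Y=j)=\frac{\beta_i}{|T_i|}+\kappa_{ij}\left(\mathbf 1[j\in t]-\frac{a_{ij}}{|T_i|}\right).\tag{1}$$
A PLF is *better than chance* if $\kappa_{ij}>0$ for all $j$. When $\beta_i>0$, this says that $\alpha_{ij}$ exceeds $a_{ij}/|T_i|$, the accuracy of a uniformly random vote.

**Example 1.** Take four animals, three stripe detectors and three claw detectors, none of which abstains. Encode each output as $\pm1$. For class $j$, let each stripe detector have mean $u_j/4$ and each claw detector have mean $v_j/4$, where $v_j=(u_j-1)/(u_j+1)$.

| Class | $u_j$ | $v_j$ | Stripe accuracy | Claw accuracy |
|---|---|---|---|---|
| TIGER | $2$ | $1/3$ | $3/4$ | $13/24$ |
| ZEBRA | $1/2$ | $-1/3$ | $9/16$ | $13/24$ |
| HORSE | $-1/2$ | $-3$ | $9/16$ | $7/8$ |
| LION | $-2$ | $3$ | $3/4$ | $7/8$ |

All six detectors are better than chance. The three stripe–claw pairs satisfy the condition in Theorem 1 of Yu et al. (2022).

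The distribution $P(G)$ is determined by the moments $\sum_j\pi_ju_j^av_j^b$ with $0\le a,b\le3$. Each function $u^av^b$ has the form $p(u)/(u+1)^3$ with $\deg p\le6$. That space has dimension seven and contains the constants, so six numbers determine $P(G)$. There are seven free parameters in $(\pi,u)$, and no continuous map from an open subset of $\mathbb R^7$ to $\mathbb R^6$ is injective. Hence, arbitrarily close to the table, there are distinct better-than-chance models with the same $P(G)$.

**Identifiability** Our main result says that modest distance excludes every such failure. Put
$$\ell=\lceil\log_2k\rceil,\qquad B=(8\ell)^{6\lceil\log_2(\ell+1)\rceil},\qquad R=9\ell^2B,\qquad d_k=\lceil R\ln(Rk^2)\rceil .$$
Thus $d_k=(\log k)^{O(\log\log k)}$.

**Theorem 1.** Let $\Theta$ have all $\pi_j>0$ and all $\beta_i>0$. Suppose that some set $\mathcal A$ of better-than-chance PLFs has distance at least $d_k$.

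(a) Every representation of $P_\Theta(G)$ as a mixture of at most $k$ product distributions has the same weights and components as $\Theta$, up to order.

(b) If $P_{\Theta'}(G)=P_\Theta(G)$ and $\kappa'_{ij}\ge0$ for all $i\in\mathcal A$ and all $j$, then $\Theta'=\Theta$.

We prove this in Appendix B. The theorem has no exceptional set and no lower bound on the margins. It assumes nothing about the accuracies of PLFs outside $\mathcal A$, and it identifies those accuracies too. It also justifies learning by maximum likelihood.

**Corollary 1.** Under the hypotheses of Theorem 1, let $\hat\Theta$ maximize the marginal likelihood of i.i.d. unlabeled examples, subject to $\kappa_{ij}\ge0$ for $i\in\mathcal A$. Then $\hat\Theta\to\Theta$ almost surely as the number of examples grows.

### 3.3 Interpolation Across Orthants

For attribute detectors, the vector of signed margins of a class lies in a known orthant, and nothing else is known about it. Call a subset of $\mathbb R^N$ *sign-separated* if its points have no zero coordinates and lie in distinct orthants.

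**Theorem 2.** Let $1\le\ell\le N$ be integers, and let $S\subset\mathbb R^N$ be sign-separated with $|S|\le2^\ell$. Then every real function on $S$ is the restriction of a polynomial of degree at most $(4N)^{6\lceil\log_2(\ell+1)\rceil}$.

The proof is in Appendix C. An arbitrary set of $2^N$ points can require degree $2^N-1$. Placing one point in each orthant lowers this to $N^{O(\log N)}$, whatever the magnitudes of the coordinates.

Theorem 2 does not apply directly to the label model. Each PLF votes once, so only multilinear polynomials in the margins are observable. We close this gap with a dimension inequality from additive combinatorics, which lets many different separating sets stand in for repeated uses of one.

## 4 RESULTS FOR ATTRIBUTE DETECTORS

Attribute detectors are the PLFs that Yu et al. use for object classification. For them we determine the required distance up to a constant factor when the margins are balanced. The *imbalance* of a set of better-than-chance detectors is the largest ratio $\kappa_{ij}/\kappa_{ij'}$ within a single detector. Proofs are in Appendix D.

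**Theorem 3.** If $\mathcal A$ consists of attribute detectors with imbalance at most $\Lambda$, then Theorem 1 holds with $d_k$ replaced by $15(1+\log_2\Lambda)\ln(3k^2)$.

**Theorem 4.** For every sufficiently large $k$, there is a collection of better-than-chance attribute detectors with distance at least $\frac1{30}\log_2k$ whose class-conditional distributions are linearly dependent. The detectors never abstain, and all margins lie in $[1/12,3/4]$. In particular, no positive class balance is identifiable, even if the accuracies are known.

For each fixed $\Lambda\ge9$, the distance that guarantees identifiability is therefore $\Theta(\log k)$. With no restriction on imbalance, it lies between $\Omega(\log k)$ and $(\log k)^{O(\log\log k)}$.

Non-abstaining detectors can represent any mixture of Bernoulli products, which gives the following consequence.

**Corollary 2.** Consider a mixture of $k$ product distributions on $\{0,1\}^n$ with positive weights. Suppose there are thresholds $\tau_1,\dots,\tau_n$ such that the means of every two components lie strictly on opposite sides of $\tau_i$ for at least $d_k$ coordinates $i$. Then the distribution has no other representation as a mixture of at most $k$ products.

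A random binary code of length $4d_k$ has distance at least $d_k$ with positive probability, by Hoeffding's inequality. So the condition can be met with $n=k^{o(1)}$.

## 5 CONCLUSION

We have shown that better-than-chance partial labelers are identifiable at every parameter value once their distance is nearly polylogarithmic in the number of classes. The distance can be checked from the label sets alone, and the labelers may be arbitrarily weak. The main remaining question is whether polylogarithmic distance, or even $O(\log k)$, suffices for unbounded imbalance. A degree bound polynomial in $N$ in Theorem 2 would give polylogarithmic distance.

---

## A LIMITATIONS AND BROADER IMPACTS

Theorem 1 is asymptotic. With our constants, $d_k<2k-1$ only for astronomically large $k$. Theorem 3 applies at realistic sizes: for $\Lambda\le4$ its bound is below $2k-1$ from $k=300$ onward. We give no sample complexity bound and no efficient algorithm.

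All results assume conditional independence, and the PLFs in $\mathcal A$ must beat chance on every class. A labeler that is accurate overall can fail this on a rare class, so the guarantees do not replace auditing.

## B PROOF OF THEOREM 1

This appendix derives Theorem 1 from Theorem 2.

**Background** The Kruskal rank of a matrix is the largest $r$ such that any $r$ rows are linearly independent. Kruskal (1977) proved that if $M_1,M_2,M_3$ have $k$ rows each and their Kruskal ranks sum to at least $2k+2$, then $\sum_jM_1(j,\cdot)\otimes M_2(j,\cdot)\otimes M_3(j,\cdot)$ has no other decomposition into at most $k$ rank-one tensors.

For spaces of functions $U$ and $W$, let $UW$ be the span of their pointwise products. For a set $S$ of PLFs, let $V_S\subseteq\mathbb R^{\mathcal Y}$ consist of the functions $j\mapsto E[\varphi(G_S)\mid Y=j]$, with $\varphi$ arbitrary. This space contains the constants. For disjoint $S$ and $S'$, conditional independence gives $V_SV_{S'}\subseteq V_{S\cup S'}$. The $k$ conditional laws of $G_S$ are linearly independent exactly when $V_S=\mathbb R^{\mathcal Y}$.

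**Lemma 1.** Let all $\pi_j,\beta_i$ be positive, and let $\mathcal A$ be a separating set of better-than-chance PLFs. Suppose $S_1,S_2,S_3$ are disjoint sets of PLFs such that $V_{S_1}=V_{S_2}=\mathbb R^{\mathcal Y}$ and the conditional laws of $G_{S_3}$ are pairwise distinct. Then conclusions (a) and (b) of Theorem 1 hold.

*Proof.* Add all remaining PLFs to $S_3$. Distinct probability vectors are not proportional, so the three conditional probability matrices have Kruskal ranks $k$, $k$ and at least $2$. Scale the rows of the first by $\pi$. Kruskal's theorem then gives (a).

For (b), part (a) gives a permutation $\sigma$ such that class $j$ under $\Theta'$ has the weight and law of class $\sigma(j)$ under $\Theta$. In particular $\beta'=\beta$. Fix $i\in\mathcal A$ and $t\in T_i$, and consider the probability of $G_i=t$ under this common law, minus $\beta_i/|T_i|$. By (1) for $\Theta$, it is positive if $\sigma(j)\in t$ and negative otherwise. By (1) for $\Theta'$, it is nonnegative if $j\in t$ and nonpositive otherwise.

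So no member of $\mathcal A$ distinguishes $j$ from $\sigma(j)$, and $\sigma$ is the identity. Since $\beta_i>0$, the conditional laws determine $\alpha$. ∎

The next lemma is the linear form of an argument of Petridis (2012). See also Beck and Lecouvey (2017).

**Lemma 2.** Let $U$ and $W$ be nonzero spaces of functions on a finite set, with $W$ spanned by nowhere-zero functions. If $\dim UW\le K\dim U$, then some nonzero $U'\subseteq U$ satisfies $\dim U'W^b\le K^b\dim U'$ for all $b\ge1$.

*Proof.* Choose a nonzero subspace $U'\subseteq U$ minimizing $K'=\dim U'W/\dim U'$, so that $K'\le K$. We claim that
$$\dim U'WZ\le K'\dim U'Z$$
whenever $Z$ is spanned by nowhere-zero functions.

We use induction on the number of generators, starting from $Z=0$. Adjoin a generator $z$ and let $U_0=\{u\in U':zu\in U'Z\}$. Then $\dim U'Z$ increases by exactly $\dim U'-\dim U_0$. Since $zU_0W\subseteq U'WZ$, the dimension of $U'WZ$ increases by at most $\dim U'W-\dim U_0W$. By minimality, this is at most $K'(\dim U'-\dim U_0)$, which proves the claim. Apply it with $Z=W^{b-1}$ and induct on $b$. ∎

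**Lemma 3.** Let $S$ be a union of $2\ell B$ disjoint separating sets of better-than-chance PLFs. For every $C\subseteq\mathcal Y$ with $|C|\ge2$, some $q\in V_S$ is nonzero on at least one and at most $\frac23|C|$ elements of $C$.

*Proof.* By (1), for $i\in S$ and $t,t'\in T_i$, the space $V_{\{i\}}$ contains the function
$$j\mapsto\kappa_{ij}\big(\mathbf 1[j\in t]-\mathbf 1[j\in t']\big).\tag{2}$$
Its support is the symmetric difference of $t$ and $t'$.

Suppose first that some $T_i$ with $i\in S$ contains three sets with distinct intersections with $C$. Each class lies in zero or two of their three symmetric differences. All three meet $C$, so one of them meets $C$ in between $1$ and $\frac23|C|$ elements. Take the corresponding function (2).

Otherwise, the sets of each $T_i$ have at most two distinct intersections with $C$. Since $0<a_{ij}<|T_i|$, there are exactly two, and they are complementary in $C$. Choose $t,t'$ realizing them, and let $x_i$ be the restriction of (2) to $C$. Then $x_i$ is nowhere zero, and it has opposite signs on any two classes that $G_i$ distinguishes.

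Consider the $r$-th separating set. Choose $2\ell$ independent, uniformly random subsets of it, and let $z_1,\dots,z_{2\ell}$ be the products of the $x_i$ over these subsets. For two distinct classes in $C$, each $z_a$ has the same sign on both with probability $1/2$. Since $\binom{|C|}2 4^{-\ell}<1$, some choice of $(z_1,\dots,z_{2\ell})$ sends the classes of $C$ to distinct orthants. Put $W_r=\operatorname{span}(1,z_1,\dots,z_{2\ell})$. Theorem 2 with $N=2\ell$ gives
$$W_r^B=\mathbb R^C.$$

The spaces $W_1\cdots W_r$, for $0\le r\le2\ell B$, lie in the restriction of $V_S$ to $C$. Their dimensions start at $1$ and never exceed $2^\ell$. So for some $r$, the space $U=W_1\cdots W_{r-1}$ satisfies $\dim UW_r\le2^{1/(2B)}\dim U$. Lemma 2 gives a nonzero $U'\subseteq U$ with
$$\dim U'W_r^B\le\sqrt2\,\dim U'.$$

Let $C'\subseteq C$ be the union of the supports of the members of $U'$. The left side equals $|C'|$, so $\dim U'\ge|C'|/\sqrt2$. Some nonzero $q\in U'$ vanishes at $\dim U'-1$ points of $C'$. Its support has size at most $0.3|C|+1$. This is at most $\frac23|C|$ when $|C|\ge3$, and it forces size one when $|C|=2$. ∎

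*Proof of Theorem 1.* Color the PLFs in $\mathcal A$ independently and uniformly with $R$ colors. A given color fails to distinguish a given pair of classes with probability at most $e^{-d_k/R}\le1/(Rk^2)$. Hence $\mathcal A$ splits into $R\ge8\ell^2B+1$ separating sets. Let $S_1$ and $S_2$ each be a union of $4\ell^2B$ of them, and let $S_3$ be another one. By (1), the conditional laws of $G_{S_3}$ are pairwise distinct.

Split $S_1$ into $2\ell$ blocks of $2\ell B$ separating sets. Suppose a nonzero $\lambda\in\mathbb R^{\mathcal Y}$ is orthogonal to $V_{S_1}$. It is orthogonal to the constants, so its support $C$ has at least two elements. Take $q$ from Lemma 3 for the first block. Then $\lambda q$ is nonzero, has support of size at most $\frac23|C|$, and is orthogonal to $V_{S'}$, where $S'$ is the union of the remaining blocks.

Repeating this for every block gives a nonzero vector with support of size at most $k(2/3)^{2\ell}<1$, which is impossible. So $V_{S_1}=\mathbb R^{\mathcal Y}$, and likewise for $S_2$. Lemma 1 completes the proof. ∎

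*Proof of Corollary 1.* Let $\hat P$ be the empirical distribution on the finite set of output patterns. Then $\mathrm{KL}(\hat P\|P_{\hat\Theta})\le\mathrm{KL}(\hat P\|P_\Theta)\to0$ almost surely, so $P_{\hat\Theta}\to P_\Theta$. The constraint set is compact, and every limit point of $\hat\Theta$ equals $\Theta$ by Theorem 1(b). ∎

## C PROOF OF THEOREM 2

Notation in this appendix is independent of the label model. Let $\mathcal P_t$ be the space of real polynomials in $x_1,\dots,x_N$ of degree at most $t$. For a finite set $T$, let $H_T(t)$ be the dimension of the restriction of $\mathcal P_t$ to $T$. A function *vanishes to order $\nu$* at a point if all its derivatives of order less than $\nu$ vanish there.

The proof compares two estimates. If the low-degree equations of $T$ have few independent gradients, then $H_T$ grows quickly (Lemma 4). If they have many, then the points lie on a manifold of small dimension, and sign separation forces $H_T$ to be large already (Lemma 6). Together these halve our bound on $\log(|T|/H_T)$ each time the degree is multiplied by a polynomial in $N$.

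**Background** Let $\mathfrak b$ be a nonzero ideal sheaf on complex projective space $\mathbb P^N$, let $\mu\ge1$ be an integer, and let $\mathfrak a=\mathcal J(\mathfrak b^{1/\mu})$ be the multiplier ideal. We use three facts from Chapter 9 of Lazarsfeld (2004).

- **(M1)** $\mathfrak b\subseteq\mathcal J(\mathfrak b)\subseteq\mathfrak a^\mu$. The second inclusion is the subadditivity theorem of Demailly et al. (2000).
- **(M2)** If $\mathfrak b$ vanishes to order $N\mu$ at a point, then $\mathfrak a$ vanishes at that point.
- **(M3)** If $\mathfrak b(D)$ is globally generated, then $H^i(\mathbb P^N,\mathfrak a(u))=0$ whenever $i>0$ and $u+N+1>D/\mu$. This is Nadel vanishing.

We also use Mumford's theorem (Lazarsfeld, 2004, Section 1.8): if a coherent sheaf $\mathcal F$ on $\mathbb P^N$ has $H^i(\mathcal F(u-i))=0$ for all $i>0$, then $\mathcal F(u)$ is globally generated.

Our first lemma uses differentiation in the spirit of Ein et al. (1995).

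**Lemma 4.** Let $T\subset\mathbb R^N$ be finite, let $t,\mu\ge1$ and $0\le c\le N$ be integers, and put $m=2\mu t$. Suppose that at each $p\in T$, the differentials of the members of $\mathcal P_m$ vanishing on $T$ span a space $C_p$ of dimension at most $c$. Then
$$H_T(m)\ge(\mu/N)^{N-c}H_T(t).$$

*Proof.* Let $I_\nu\subseteq\mathcal P_m$ consist of the polynomials vanishing to order $\nu$ on $T$. We bound the codimension of $I_\mu$ in two ways.

Choose $H_T(t)$ points $p_a\in T$ and polynomials $L_a\in\mathcal P_t$ with $L_a(p_b)=\mathbf 1[a=b]$. The polynomials $L_a^\mu(x-p_a)^\omega$ with $|\omega|<\mu$ lie in $\mathcal P_m$. Their Taylor expansions at the $p_a$ show that they are independent modulo $I_\mu$. Hence
$$\operatorname{codim}I_\mu\ge H_T(t)\binom{\mu-1+N}{N}.$$

Next choose a $c$-dimensional subspace $E\subseteq\mathbb R^N$ with $E+C_p^\perp=\mathbb R^N$ for all $p\in T$. A generic subspace works. Let $g\in I_\nu$ with $\nu\ge1$. Every derivative of $g$ of order $\nu-1$ lies in $\mathcal P_m$ and vanishes on $T$, so its differential at $p$ lies in $C_p$. The symmetric tensor of $\nu$-th derivatives of $g$ at $p$ therefore vanishes whenever one argument lies in $C_p^\perp$.

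It follows that $g\in I_{\nu+1}$ as soon as its $\nu$-th derivatives along a basis of $E$ vanish on $T$. This also holds for $\nu=0$. Each such derivative lies in $\mathcal P_m$, so it imposes at most $H_T(m)$ linear conditions. Summing over $\nu<\mu$ gives
$$\operatorname{codim}I_\mu\le H_T(m)\binom{\mu-1+c}{c}.$$
The ratio of the two binomial coefficients is $\prod_{i=c+1}^N\frac{\mu-1+i}{i}\ge(\mu/N)^{N-c}$. ∎

The next lemma is the symbolic power argument of Ein et al. (2001), with degrees recorded.

**Lemma 5.** Let $S\subset\mathbb R^N$ be finite and let $\mu,D\ge1$ be integers. There is a real polynomial $F\ge0$ of degree at most $2D/\mu$, vanishing on $S$, with the following property. Every $g\in\mathcal P_D$ vanishing to order $N\mu$ on $S$ satisfies $|g|=O(F^{\mu/2})$ on compact subsets of $\mathbb R^N$.

*Proof.* If the only such $g$ is zero, take $F=0$. Otherwise let $\mathfrak b$ be generated by the degree-$D$ homogenizations of all such $g$, and put $u=\lfloor D/\mu\rfloor$. For $1\le i\le N$ we have $u-i+N+1>D/\mu$. By (M3) and Mumford's theorem, $\mathfrak a(u)$ is globally generated.

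So on $\mathbb C^N$, the ideal $\mathfrak a$ is generated by polynomials $h_1,\dots,h_r$ of degree at most $u$. They vanish on $S$ by (M2). By (M1), each $g$ lies in $(h_1,\dots,h_r)^\mu$. Take $F(x)=\sum_a|h_a(x)|^2$ for real $x$. ∎

The following lemma is the central step, and the only one that uses sign separation. It starts from the critical point method of Milnor (1964), with a measure argument of Alexandrov type to control Hessians. Counting the critical points by Bézout's theorem would be too wasteful. We interpolate on them and compare with $H_S$.

**Lemma 6.** Let $0\le e<N$, $c=N-e$ and $m\ge1$. Let $f_1,\dots,f_c\in\mathcal P_m$, and let $J$ be a $c\times c$ minor of their Jacobian matrix. Let $S$ be a sign-separated set on which all $f_i$ vanish and $J$ is nowhere zero. Then
$$|S|\le(8N^2)^e\,H_S(48N^3m).$$

*Proof.* Put $\mu=8N$, $\nu=N\mu=8N^2$ and $D=6\nu Nm=48N^3m$. Take $F$ from Lemma 5, so that $\deg F\le D/(4N)$. Define
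$$Q=J\,x_1\cdots x_N,\qquad M=\{x\in\mathbb R^N:f(x)=0,\ Q(x)\ne0\}.$$
Then $\deg Q\le Nm$, and $M$ is an $e$-dimensional manifold containing $S$.

Let $y=(y_1,\dots,y_e)$ be the variables whose columns are omitted from $J$. Where $J\ne0$, the functions $(y,f)$ are local analytic coordinates, and $y$ gives local coordinates on $M$. We write $\partial_y,\partial_f$ for derivatives in these coordinates. By Cramer's rule, each $J\partial_{y_a}$ and each $J\partial_{f_i}$ is a vector field with polynomial coefficients of degree at most $c(m-1)$. By induction, any $r$-fold derivative of a polynomial $g$ in these coordinates has the form
$$g_r/J^{2r},\qquad \deg g_r\le\deg g+2rNm.\tag{3}$$

**Step 1: a large space of polynomials controlled by $F$.** Let $W\subseteq\mathcal P_{D/2}$ consist of the $g$ such that $\partial_y^\omega g$ vanishes on $S$ for all $|\omega|<\nu$. There are at most $\nu^e$ such multi-indices. By (3), each asks that a polynomial of degree at most $D$, depending linearly on $g$, vanish on $S$. Therefore
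$$\operatorname{codim}W\le\nu^eH_S(D).\tag{4}$$

For $g\in W$, define
$$\tilde g=J^{2\nu}\sum_{|\omega|<\nu}\frac{(-f)^\omega}{\omega!}\,\partial_f^\omega g .$$
By (3), this is a polynomial of degree at most $D/2+2\nu Nm+\nu m\le D$. In the coordinates $(y,f)$ near $p\in S$, Taylor's formula shows that the sum equals $g(y,0)+O(|f|^\nu)$. Since $g\in W$, we have $g(y,0)=O(|y-y(p)|^\nu)$. So $\tilde g$ vanishes to order $\nu$ on $S$. On $M$ we have $\tilde g=J^{2\nu}g$. Lemma 5 now gives
$$|g|=O(F^{4N})\quad\text{on compact subsets of }M,\text{ for every }g\in W.\tag{5}$$

**Step 2: one critical point in each occupied orthant.** For $0<\varepsilon<1$ and $\xi$ in the unit ball of $\mathbb R^e$, let
$$\Psi=|x|^2+Q^{-2}+F/\varepsilon-\langle\xi,y\rangle .$$
From here on, constants may depend on $S$, $f$ and $F$, but not on $\varepsilon$ or $\xi$.

Since $F$ vanishes on $S$, there is a constant $C_0$ with $\Psi\le C_0$ on $S$. The set $\{x\in M:\Psi\le C_0\}$ is a closed subset of the fixed compact set
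$$K=\{x\in M:|x|^2-|x|+Q^{-2}\le C_0\}.$$
This set avoids the coordinate hyperplanes. So for each $p\in S$, the function $\Psi$ attains its minimum over the part of $M$ in the orthant of $p$, at some point $x_p\in K$. The points $x_p$ are distinct because $S$ is sign-separated. They satisfy
$$\partial_y\Psi(x_p)=0,\qquad F(x_p)\le(C_0+1)\varepsilon.\tag{6}$$

We choose $\xi$ to make these critical points uniformly nondegenerate. The map $\Gamma=\partial_y(|x|^2+Q^{-2}+F/\varepsilon)$ from $M$ to $\mathbb R^e$ does not depend on $\xi$. Its Jacobian in the coordinates $y$ is $\partial_y^2\Psi$, and $\Gamma(x_p)=\xi$. By the area formula, the image under $\Gamma$ of
$$\{x\in K:|\det\partial_y^2\Psi|\le\eta\}$$
has measure at most $\eta\int_K|dy_1\cdots dy_e|$. The integral is finite and independent of $\varepsilon$. So for a small constant $\eta>0$ and every $\varepsilon$, we can choose $\xi$ in the unit ball outside this image. Then
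$$|\det\partial_y^2\Psi(x_p)|>\eta\quad\text{for all }p\in S.\tag{7}$$
If $e=0$, there is nothing to choose and the empty determinant is $1$.

**Step 3: interpolation at the critical points.** For $1\le a\le e$, let $E_a=\varepsilon Q^3J\,\partial_{y_a}\Psi$. Let $E_{e+i}=f_i$ for $1\le i\le c$. These $N$ functions are polynomials of degree at most $4Nm+D/(4N)$, with bounded coefficients, and they vanish at every $x_p$. By (6), their Jacobian determinant with respect to $x$ at $x_p$ is
$$\pm J\,(\varepsilon Q^3J)^e\det\partial_y^2\Psi .$$
By (7) and compactness of $K$, its absolute value is at least a positive constant times $\varepsilon^e$.

We now use the classical Bézoutian construction. Write $E(x)=A_p(x)(x-x_p)$, where $A_p(x)$ is the average of the Jacobian matrix of $E$ over the segment from $x_p$ to $x$. Its entries are polynomials with bounded coefficients. At any other zero of $E$, the matrix $A_p$ is singular. Thus
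$$L_p(x)=\frac{\det A_p(x)}{\det A_p(x_p)}$$
satisfies $L_p(x_{p'})=\mathbf 1[p=p']$. Its coefficients are $O(\varepsilon^{-e})$, and its degree is at most $4N^2m+D/4\le D/2$.

**Step 4: comparison.** Fix a complement $W'$ of $W$ in $\mathcal P_{D/2}$, and write $L_p=w_p+w'_p$ accordingly. In a fixed basis of $W$, the coefficients of $w_p$ are $O(\varepsilon^{-e})$. By (5) and (6),
$$w_p(x_{p'})=O(\varepsilon^{4N-e}).$$
The matrix $(w'_p(x_{p'}))_{p,p'\in S}$ therefore tends to the identity as $\varepsilon\to0$. For small $\varepsilon$ the polynomials $w'_p$ are linearly independent, so $|S|\le\dim W'$. Now apply (4). ∎

*Proof of Theorem 2.* Let $\rho(t)$ be the maximum of $|T|/H_T(t)$ over nonempty $T\subseteq S$, and put $P=8N^2$. We claim that for integers $t\ge1$ and $0\le e<N$,
$$\rho(t)\le P^{2e+1}\quad\Longrightarrow\quad\rho\big((4N)^6t\big)\le P^e.\tag{8}$$

Put $m=16N^3t$ and $D=48N^3m$, and fix a nonempty $T_0\subseteq S$. We remove points in stages. Given $T_i$, suppose there are $N-e$ members of $\mathcal P_m$ that vanish on $T_i$ and have a maximal Jacobian minor $J_i$ that is not identically zero on $T_i$. In that case set
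$$S_i=\{p\in T_i:J_i(p)\ne0\},\qquad T_{i+1}=T_i\setminus S_i .$$
The process stops at some possibly empty set $T_r$.

For $i<r$, Lemma 6 gives $|S_i|\le P^eH_{S_i}(D)$. The set $T_r$ satisfies the hypothesis of Lemma 4 with $c=N-e-1$ and $\mu=8N^3=PN$. Hence
$$|T_r|\le P^{2e+1}H_{T_r}(t)\le P^eH_{T_r}(m).$$

The polynomials in $J_i\mathcal P_D$ have degree at most $D+Nm$ and vanish on $T_{i+1}$. Their restrictions to $S_i$ span a space of dimension $H_{S_i}(D)$. So
$$H_{T_i}(D+Nm)\ge H_{S_i}(D)+H_{T_{i+1}}(D+Nm).$$
Summing over $i$ gives $|T_0|\le P^eH_{T_0}(D+Nm)$. Since $D+Nm\le784N^6t\le(4N)^6t$, this proves (8).

Let $s=\lceil\log_2(\ell+1)\rceil$. Then $\rho(1)\le2^\ell\le P^{2^s-1}$ and $2^{s-1}-1<\ell\le N$. Apply (8) successively with $e=2^{s-1}-1,\ 2^{s-2}-1,\ \dots,\ 0$. We obtain $\rho((4N)^{6s})\le1$, so $H_S((4N)^{6s})=|S|$. ∎

## D PROOFS FOR ATTRIBUTE DETECTORS

For an attribute detector, put
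$$x_{ij}=P(G_i=A_i\mid Y=j)-P(G_i=\mathcal Y\setminus A_i\mid Y=j).$$
By (1), this equals $\kappa_{ij}$ if $j\in A_i$ and $-\kappa_{ij}$ otherwise.

*Proof of Theorem 3.* Let $d$ be the distance of $\mathcal A$ and put $L=1+\lfloor\log_2\Lambda\rfloor$. For each $i\in\mathcal A$, choose a scale $s_i$ uniformly from $\{2^a\min_j\kappa_{ij}:0\le a<L\}$, and assign $i$ uniformly to one of $S_1,S_2,S_3$. All choices are independent. Let $v_{ij}\in\mathbb R^2$ be the unit vector in the direction $(s_i,x_{ij})$.

Suppose $G_i$ distinguishes $j$ and $j'$. With probability $1/L$, we have $s_i\le\kappa_{ij}<2s_i$. Then $v_{ij}$ makes an angle in $[\pi/4,\arctan2)$ with the first axis, while $v_{ij'}$ makes an angle in $(0,\pi/2)$ on the other side. The angle between them lies in $(\pi/4,\pi/2+\arctan2)$, so $\langle v_{ij},v_{ij'}\rangle^2\le4/5$.

For $u=1,2,3$, let $w^u_j=\bigotimes_{i\in S_u}v_{ij}$. By independence,
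$$E\sum_{u=1}^3\sum_{j\ne j'}\langle w_j^u,w_{j'}^u\rangle^2\le3k(k-1)\left(1-\frac1{15L}\right)^d<1 .$$
So for some choice, all three Gram matrices are at Frobenius distance less than $1$ from the identity, and hence invertible.

Up to a nonzero scalar, $w_j^u$ is the image of the law of $G_{S_u}$ given $Y=j$ under a linear map that does not depend on $j$. The conditional laws are therefore linearly independent in each group, and Lemma 1 applies. ∎

*Proof of Theorem 4.* Consider one stripe detector and one claw detector from Example 1. Their four pairs of means $(x,x')$ lie one in each quadrant, and all satisfy
$$16xx'+4x'-4x+1=0 .$$
So the four joint laws of this pair of detectors span a space of dimension at most three.

Choose $r$ with $3^r<k\le3^{r+1}$. The binary entropy of $0.03$ is less than $0.2$. The greedy Gilbert–Varshamov construction thus gives a code in $\{\pm1\}^{2r}$ with distance greater than $0.06r$ and at least $2^{1.6r}$ words. For large $k$ there are at least $k$ words, and $0.06r\ge\frac1{30}\log_2k$.

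Assign distinct words to the classes, and divide each word into $r$ pairs of signs. For each pair, use the joint law from the corresponding quadrant. This defines $2r$ better-than-chance detectors with margins in $[1/12,3/4]$. The $k$ class-conditional laws lie in a tensor product of dimension at most $3^r<k$, so they satisfy a linear relation with some coefficient vector $\lambda\ne0$.

Discard any coordinate whose sign is the same for all classes, so that each remaining one is a valid PLF. This preserves the distance and the relation. Taking total mass gives $\sum_j\lambda_j=0$. Hence any positive $\pi$ and its perturbation $\pi+\delta\lambda$ give the same $P(G)$ for small $\delta$. ∎

*Proof of Corollary 2.* Let $X_i$ be the observed bits, with component means $m_{ij}$. Perturb the thresholds so that none equals a mean, preserving all strict separations. Let $\mathcal A$ be the set of coordinates with means on both sides of their threshold. For these, $0<\tau_i<1$.

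For each $i\in\mathcal A$, independently replace $X_i$ by a bit that equals $1$ with probability $(1+X_i-\tau_i)/2$. The new bit is a better-than-chance detector for $A_i=\{j:m_{ij}>\tau_i\}$. Regard every other coordinate as a detector for an arbitrary nonempty proper set of classes.

This transformation maps product distributions injectively to product distributions and preserves mixing weights. Two different representations of the original mixture would therefore give two of the transformed mixture, contradicting Theorem 1(a). ∎
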